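\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Monge Map Stability in Semi-Dual Optimal Transport\\
with Strictly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the quadratic cost and regular data, Selitskiy and Millard bound the squared $L^2$ error of a learned transport map by its cost error plus its marginal error. We show that, in dimension $n\ge2$, this estimate fails for every strictly convex cost $h(x-y)$ that is not a quadratic polynomial. For each such cost there are smooth positive densities on two balls for which no power of the error below the fourth is controlled. We also find the estimates that do hold for an arbitrary strictly convex $h$, differentiable or not, when the supports are compact and the source density is bounded. In this setting, the $m$th power of the $L^s$ error is controlled for all sources, uniformly over targets in a given compact set, if and only if $m\ge 2s$ and $h$ is uniformly convex of power type $m$ on bounded sets.
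\end{abstract}

\section{Introduction}

Optimal transport (OT) is widely used in generative modeling to select one map among the many that carry a source distribution to the data. The selection is made by the cost function, and semi-dual neural solvers allow the user to choose it. Besides the squared distance, proposed costs include powers of $\ell_q$ norms \citep{mallasto} and nonsmooth costs that favor sparse displacements \citep{cuturi}. For each choice, one would like to know whether a map with nearly the right cost and nearly the right image is close to the Monge map $T^\star$.

Our starting point is the work of \citet{sm}. They describe the saddle points of the semi-dual problem for all costs $|x-y|^p/p$ with $p>1$. For $p=2$, and for positive H\"older densities on smooth uniformly convex domains, they prove that every map $t$ satisfies
\begin{equation}\label{eq:sm}
\|t-T^\star\|_{L^2(\mu)}^2\le C\,\Delta(t),\qquad
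\Delta(t)=\Bigl|\int c(x,t(x))\,d\mu-KP(\mu,\nu,c)\Bigr|+d_{KR}(t_\sharp\mu,\nu).
\end{equation}
Here $KP$ is the optimal cost and $d_{KR}$ is the Kantorovich--Rubinstein distance.

In this paper, we show that \eqref{eq:sm} \emph{characterizes} the quadratic polynomials among all strictly convex costs $c(x,y)=h(x-y)$ on $\R^n$, $n\ge2$. For any other such $h$, we construct one fixed pair of smooth positive densities on balls and a sequence of maps with
\begin{equation}\label{eq:intro-lower}
t_{k\sharp}\mu=\nu,\qquad \Delta(t_k)\to0,\qquad
\|t_k-T^\star\|_{L^2(\mu)}^{4}\gtrsim\Delta(t_k)>0 .
\end{equation}
An arbitrarily small non-quadratic change of the cost thus raises the exponent from $2$ to at least $4$. If $h$ is superlinear, the shape of the domains is not the cause: any two convex bodies that share a sufficiently large ball will do.

We then determine what remains true. Let $\omega$ be the modulus of convexity of $h$ on a ball containing all displacements. For compact supports, a bounded source density and any strictly convex $h$, we prove
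\begin{equation}\label{eq:intro-upper}
\mu\bigl\{|t-T^\star|\ge\delta\bigr\}^2\lesssim\frac{\Delta(t)}{\omega(\delta/2)} .
\end{equation}
For each $h$, this is the worst case over sources and targets, up to constant factors in front and in the argument of $\omega$. We also prove the endpoint estimate $\|t-T^\star\|_{L^{r/2}(\mu)}^r\lesssim\Delta(t)$ when $\omega(\delta)\gtrsim\delta^r$. Neither bound requires any smoothness of $h$. In particular, for every non-quadratic strongly convex cost and $n\ge2$, the best exponent in $L^2$ is exactly $4$, whether or not the data are regular.

\section{Optimal Transport Problem}

\subsection{Monge and Kantorovich Formulations}

Throughout, $h\colon\R^n\to\R$ is strictly convex and $c(x,y)=h(x-y)$. The set $X\subset\R^n$ is a \emph{convex body}, that is, compact and convex with nonempty interior. The set $Y\subset\R^n$ is compact. The source $\mu\in\mathcal P(X)$ has a density bounded by $M$, and the target $\nu\in\mathcal P(Y)$ is arbitrary. Maps $t\colon X\to Y$ are Borel. We write $B_R$ for the closed ball of radius $R$ about the origin, and fix $R$ with $X-Y\subset B_R$. Let $L$ be the Lipschitz constant of $h$ on $B_R$.

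Let $KP=KP(\mu,\nu,c)$ be the minimum of $\int c\,d\pi$ over plans $\pi$ with marginals $\mu$ and $\nu$. Under our assumptions, the minimizer is unique and is induced by a map $T^\star$; see \citet{gm} and \citet[Theorem~1.17]{santambrogio}. There are $L$-Lipschitz potentials $\varphi^\star$ on $X$ and $\psi^\star$ on $Y$ such that
\begin{equation}\label{eq:slack}
D(x,y):=c(x,y)-\varphi^\star(x)-\psi^\star(y)\ge0,\qquad
D(x,T^\star(x))=0\quad\mu\text{-a.e.}
\end{equation}

We call the data \emph{regular} if they satisfy the hypotheses of \citet[Theorem~4]{sm}. This means that $X$ and $Y$ are uniformly convex with $C^{2,\beta}$ boundaries, and that both densities are $C^{0,\beta}$ and bounded away from zero, for some $\beta\in(0,1)$.

\subsection{Semi-Dual Problem}

Semi-dual solvers optimize the functional
\[
F(\psi,t)=\int_X c(x,t(x))\,d\mu+\int_Y\psi\,d(\nu-t_\sharp\mu).
\]
The distance $d_{KR}(\nu,\nu')$ is the supremum of $\int f\,d(\nu-\nu')$ over $1$-Lipschitz functions with $|f|\le1$. For potentials with a common Lipschitz bound, $|F(\psi,t)-KP|+d_{KR}(t_\sharp\mu,\nu)$ is therefore comparable to $\Delta(t)$, and we state our results for $\Delta$. As in \citet{sm}, upper bounds pass through the gap at the optimal potential,
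\begin{equation}\label{eq:gap}
G(t):=F(\psi^\star,t)-KP=\int_X D(x,t(x))\,d\mu
\le\max\{1,\,L,\,L\operatorname{diam}Y\}\,\Delta(t).
\end{equation}
The inequality follows by normalizing $\psi^\star$ to vanish at a point of $Y$. If $t_\sharp\mu=\nu$, then $G(t)=\Delta(t)=F(\psi,t)-KP$ for every $\psi\in C(Y)$.

\subsection{Modulus of Convexity}

For $0\le\delta\le2R$, set
\[
\omega_R(\delta)=\min\Bigl\{h(z)+h(z')-2h\bigl(\tfrac{z+z'}2\bigr):\ z,z'\in B_R,\ |z-z'|\ge\delta\Bigr\}.
\]
This function is nondecreasing, and it is positive for $\delta>0$. Shrinking a chord about its midpoint shows that the minimum is attained with $|z-z'|=\delta$. We say that $h$ has \emph{power type $r$ on bounded sets} if $\inf_{0<\delta\le 2R}\omega_R(\delta)/\delta^r>0$ for every $R$. Strongly convex functions have type $2$, and type $r$ implies every larger type.

\section{Towards a Counterexample}

Let $h^*$ be the Legendre--Fenchel transform of $h$, and let $\Omega$ be the interior of its domain. Because $h$ is finite and strictly convex, $P=\nabla h^*$ exists and is continuous on the convex set $\Omega$, and
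\[
\xi\in\partial h(z)\iff \xi\in\Omega\ \text{ and }\ z=P(\xi)
\]
\citep[Theorems~25.5, 26.1 and 26.3]{rock}. If $h$ is \emph{superlinear}, meaning that $h(z)/|z|\to\infty$ as $|z|\to\infty$, then $\Omega=\R^n$.

Continuity of optimal maps can fail in two known ways. The target may fail to be $c$-convex \citep{caff,mtw}, or the cost may violate the maximum principle of \citet{loeper}. The next theorem shows that every non-quadratic cost meets the first obstruction on some ball. If the cost is superlinear, it also meets the second.

\begin{theorem}\label{th:rigid}
Let $n\ge2$, and let $h\colon\R^n\to\R$ be strictly convex and not a quadratic polynomial. Given $\xi_0,\xi_1\in\Omega$ and $\bar\xi\in[\xi_0,\xi_1]$, write $z_i=P(\xi_i)$ and $\bar z=P(\bar\xi)$.
\begin{enumerate}
\item[(i)] One can choose $\xi_0,\xi_1,\bar\xi$ so that $\bar z\notin[z_0,z_1]$.
\item[(ii)] If $h$ is superlinear, one can choose $\xi_0,\xi_1,\bar\xi$ and $u\in\R^n$ so that
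\begin{equation}\label{eq:loeper}
h(\bar z+u)-h(\bar z)<\min_{i=0,1}\bigl[h(z_i+u)-h(z_i)\bigr].
\end{equation}
\end{enumerate}
\end{theorem}

Statement (ii) is a Liouville theorem: a superlinear strictly convex cost that satisfies Loeper's principle on all of $\R^n$ is quadratic. The growth assumption matters, since $\sqrt{1+|z|^2}$ satisfies the condition of \citet{mtw}. All proofs are given in the appendices.

\section{Stability of Transport Maps}

\subsection{Lower Bound for Regular Data}

\begin{theorem}\label{th:lower}
Let $n\ge2$, and let $h$ be strictly convex and not a quadratic polynomial. Let $X$ be a convex body, and let $\mu$ have a density bounded above and away from zero on $X$.
\begin{enumerate}
\item[(i)] There are a closed ball $Y$ and a nonempty $d_{KR}$-open set $\mathcal U\subset\mathcal P(Y)$ with the following property. For every $\nu\in\mathcal U$ there are $\delta,C>0$ and maps $t_k\colon X\to Y$, $k\ge1$, such that
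\begin{equation}\label{eq:lower}
t_{k\sharp}\mu=\nu,\qquad \Delta(t_k)\le\frac{C}{k^2},\qquad
\mu\bigl\{|t_k-T^\star|\ge\delta\bigr\}\ge\frac1{Ck}.
\end{equation}
The set $\mathcal U$ contains measures whose densities are $C^\infty$ and positive on $Y$.
\item[(ii)] If $h$ is superlinear, there is $R_0=R_0(h)$ such that the conclusion of (i) holds for every convex body $Y$ for which $X\cap Y$ contains a ball of radius $R_0$. If $h$ is positively homogeneous of degree $p>1$, any $R_0>0$ will do.
\end{enumerate}
\end{theorem}

In these examples the Monge map jumps by a fixed amount between two parts of a ball. Exchanging points at distance $1/k$ across the jump misplaces mass of order $1/k$ and costs only $1/k^2$. The target can be a mixture of two Gaussians truncated to $Y$.

\begin{corollary}\label{cor:char}
Let $n\ge2$ and let $h$ be strictly convex. Estimate \eqref{eq:sm} holds for all regular data, with a constant that may depend on the data, if and only if $h$ is a quadratic polynomial. For every other $h$ there are regular data for which $\|t-T^\star\|_{L^s(\mu)}^m\le C\Delta(t)$ fails whenever $1\le s<\infty$ and $0<m<2s$.
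\end{corollary}

\begin{remark}
The maps $t_k$ meet the marginal constraint exactly, so $F(\psi,t_k)$ does not depend on $\psi$. The estimate therefore cannot be restored by using a stronger discrepancy than $d_{KR}$, or by requiring the potential to be $c$-concave or optimal.
\end{remark}

\subsection{Upper Bounds for Arbitrary Targets}

The source and the domains enter our bounds through the number
\[
\Lambda=M\int_{\partial X}\max_{y\in Y}\,\langle y,\mathbf n(x)\rangle\,d\mathcal H^{n-1}(x),
\]
where $\mathbf n$ is the outer unit normal. Translating $Y$ does not change $\Lambda$. If $X=Y$ and $\mu$ is uniform, then $\Lambda=n$.

\begin{theorem}\label{th:upper}
Let $h$ be strictly convex, $X$ a convex body, and $Y$ a compact set with $X-Y\subset B_R$. Let $\mu$ have a density bounded by $M$. Then (i) and (ii) hold for every $\nu\in\mathcal P(Y)$ and every map $t\colon X\to Y$.
\begin{enumerate}
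\item[(i)] For $0<\delta\le2R$,
\[
\mu\bigl\{|t-T^\star|\ge\delta\bigr\}^2\le C_n\,\frac{\Lambda\,G(t)}{\omega_R(\delta/2)} .
\]
\item[(ii)] If $r\ge2$, $\sigma>0$ and $\omega_R(\delta)\ge\sigma\delta^r$ on $[0,2R]$, then
\[
\|t-T^\star\|_{L^{r/2}(\mu)}^{r}\le C_{n,r}\,\frac{\Lambda\,G(t)}{\sigma}.
\]
\item[(iii)] Conversely, for every $h$, $R$, $0<\delta\le R/2$ and $0<a\le1/2$, there are such $X,Y,\mu,\nu$ with $\Lambda=1$ and a map with
\[
t_\sharp\mu=\nu,\qquad \mu\bigl\{|t-T^\star|\ge\delta\bigr\}=a,\qquad G(t)\le3a^2\,\omega_R(4\delta).
\]
\end{enumerate}
\end{theorem}

The constants $C_n$ and $C_{n,r}$ do not depend on the cost. The proof uses the map that responds optimally to a given potential. After smoothing, this map has nonnegative divergence whose integral is bounded independently of the potential. A tie between two distant targets contributes to that divergence. We perturb $\psi^\star$ at random so that near-ties become ties. For (ii), a single perturbation has to do this at all scales at once.

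\begin{corollary}\label{cor:iff}
Let $h$ be strictly convex, $1\le s<\infty$ and $m>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every convex body $X$, compact set $Y$ and $\mu\in\mathcal P(X)$ with bounded density, there is $C$ such that $\|t-T^\star\|^m_{L^s(\mu)}\le C\Delta(t)$ for all $\nu\in\mathcal P(Y)$ and all $t$.
\item[(b)] $m\ge2s$, and $h$ has power type $m$ on bounded sets.
\end{enumerate}
\end{corollary}

\begin{remark}
For strongly convex $h$, estimate \eqref{eq:sm} thus remains true, for any target, once $L^2$ is replaced by $L^1$. If $n\ge2$ and $h$ is not quadratic, Corollary~\ref{cor:char} shows that no $L^s$ with $s>1$ can be used, even for regular data.
\end{remark}

\section{Examples and Discussion}

\subsection{Costs Used in Transport Models and GANs}

Table~\ref{tab:exp} records what the two corollaries give in $L^2$. Its second row covers the sparsity-inducing cost $\frac12|z|^2+\gamma\|z\|_1$ of \citet{cuturi} for every $\gamma>0$, and also $\sqrt{1+|z|^2}$. The third row concerns the $(q,p)$-WGAN costs considered by \citet{sm}; it is verified in Appendix~\ref{app:qp}. These costs are homogeneous. Hence, unless $p=q=2$, the sequence \eqref{eq:lower} already exists on $X=Y=[0,1]^n$ with a uniform source.

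\begin{table}[h]
\centering
\caption{Smallest $m$ with $\|t-T^\star\|_{L^2(\mu)}^m\le C\Delta(t)$ for $n\ge2$. In the middle column $C$ may depend on the data. In the last column it is uniform in the target, as in Corollary~\ref{cor:iff}. The estimates in the first row are known.}
\label{tab:exp}
\begin{tabular}{l|c|c}
\toprule
Strictly convex $h(z)$ & Regular data & Bounded source density\\
\midrule
quadratic polynomial & $2$ & $4$\\
any other $h$ of power type $4$ on bounded sets & $4$ & $4$\\
$\frac1p\|z\|_q^p$, \ $1<p,q<\infty$, \ $(p,q)\ne(2,2)$ & $\max\{4,p,q\}$ & $\max\{4,p,q\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Previous Results}

Linear estimates near a Lipschitz Brenier map go back to an argument of Ambrosio reported by \citet{gigli}; see also \citet{ln}. \citet{gmt} extend them to other costs through strong $c$-concavity of the potential. Corollary~\ref{cor:char} shows that, for non-quadratic $h$, regularity of the data alone does not yield such an estimate.

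For the quadratic cost and a bounded source density, the exponent $4$ is due to \citet{merigot}. \citet{ford} proves it for plans with inexact marginals, and related bounds appear in \citet{cpp} and \citet{ww}. Its sharpness over general data is shown by \citet{letrouit} and \citet{ford}. By \eqref{eq:sm}, no fixed regular pair can exhibit that exponent for the quadratic cost. Theorem~\ref{th:lower} provides such a pair for every other strictly convex cost.

Beyond the quadratic cost, \citet{mt} prove H\"older stability for Euclidean power costs. \citet{hz} obtain the exponent $4$ for squared Riemannian and certain sub-Riemannian distances. Theorem~6.8 of \citet{dual} bounds the error of the contact map of a $c$-concave potential by its dual gap, using regularity of the cost. Theorem~\ref{th:upper} applies to arbitrary maps and to every strictly convex $h$, without semiconcavity or differentiability. We are not aware of an earlier sharp bound in this generality.

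Several ingredients come from earlier work. Producing a discontinuous map by approximating a disconnected target is the method of \citet{caff}, \citet{mtw} and \citet{loeper}. For $|z|^p$ with $p>1$ and $p\ne2$, the failure of the Ma--Trudinger--Wang condition is known by direct computation \citep{tw}. Theorem~\ref{th:rigid}(i) rests on the fundamental theorem of affine geometry. Smoothing the $c$-transform by Gibbs weights is standard and is used by \citet{mt}. One-sided divergence bounds for optimal velocity fields appear in Hamilton--Jacobi theory \citep{bt}, and randomly shifted grids are a common device.

\subsection{Limitations}

We treat only translation-invariant, strictly convex costs, which excludes the distance cost. The targets in Theorem~\ref{th:lower} are close to a pair of atoms, and we do not estimate the density contrast they require. The maps $t_k$ are measurable rearrangements of $T^\star$. They limit what $\Delta$ can certify, but we do not claim that training produces them.

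The source in Theorem~\ref{th:upper}(iii) depends on $\delta$ and $a$. For a general cost that is not of power type $4$, we determine the exponents that are uniform in the target, but not the best exponent for regular data. Finally, we have not optimized the dependence of the constants on $n$.

\appendix

\section{Proofs of Theorems \ref{th:rigid}--\ref{th:upper} and Corollaries \ref{cor:char} and \ref{cor:iff}}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
We show that if either conclusion fails, then $h$ is quadratic.

\medskip\noindent\textbf{Step 1: Proof of (i).}
Suppose that $P$ maps every segment $[\xi_0,\xi_1]\subset\Omega$ into $[P(\xi_0),P(\xi_1)]$. By continuity, it maps onto that segment.

We claim that $P$ is injective. Suppose that $P(\xi_0)=P(\xi_1)=z$ with $\xi_0\ne\xi_1$. For almost every $z'\neq z$, the function $h$ is differentiable at $z'$ and at $z''=(z+z')/2$. Both segments $[\xi_i,\nabla h(z')]$ contain a preimage of $z''$. The only such preimage is $\nabla h(z'')$, which differs from $\nabla h(z')$. Hence $\nabla h(z')$ lies on the line through $\xi_0$ and $\xi_1$. Since this holds for almost every $z'$, the function $h$ is affine along every line orthogonal to $\xi_1-\xi_0$. As $n\ge2$, this contradicts strict convexity.

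Thus $\nabla h=P^{-1}$ is injective on $\R^n$ and maps segments onto segments. We use the following form of the fundamental theorem of affine geometry \citep{afm}. If $n\ge2$ and $K\subset\R^n$ is convex with nonempty interior, then every injective map $K\to\R^n$ that sends segments onto segments is fractional linear. That is, it is an affine map divided by a scalar affine function that does not vanish on $K$. For $K=\R^n$ the denominator is constant. So $\nabla h$ is affine.

\medskip\noindent\textbf{Step 2: Consequence of the failure of (ii).}
Now let $h$ be superlinear, and set
\[
J_u(\xi)=h(P(\xi)+u)-h(P(\xi)),\qquad \xi\in\R^n .
\]
If \eqref{eq:loeper} never holds, every superlevel set $\{J_u\ge a\}$ is closed and convex. The subgradient inequality gives $J_u(\xi)\ge\langle\xi,u\rangle$. For $u\ne0$, the set $\{J_u\ge a\}$ therefore contains the half-space $\{\langle\xi,u\rangle\ge a\}$. A closed convex set that contains a line is invariant under translations along that line. It follows that
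\begin{equation}\label{eq:J}
J_u(\xi)=J_u(0)\qquad\text{whenever }\xi\perp u .
\end{equation}

\medskip\noindent\textbf{Step 3: Splitting of $h$.}
Fix a unit vector $e$. The function $f(\tau)=J_{\tau e}(0)$ is convex and superlinear. For $w\in e^\perp$, let $a(w)$ be the minimizer of $\tau\mapsto h(w+\tau e)$, and let $b(w)$ be the minimum. At $w+a(w)e$ there is a subgradient orthogonal to $e$. So \eqref{eq:J} gives
\[
h(w+\tau e)=b(w)+f(\tau-a(w)).
\]
For every $\lambda\in\R$, the function
\[
w\mapsto\min_\tau\,[h(w+\tau e)-\lambda\tau]=b(w)-\lambda a(w)-f^*(\lambda)
\]
is finite and convex. Thus $b-\lambda a$ is convex. Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ shows that $a$ is affine. Consequently, for some vector $v_e$, the function $h(z)$ is the sum of a function that is constant in the direction $e$ and a function of $\langle v_e,z\rangle$.

\medskip\noindent\textbf{Step 4: Proof of (ii).}
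Let $\tilde h$ be the convolution of $h$ with a smooth, compactly supported probability density. It splits in the same way, so $\nabla^2\tilde h(z)e$ is parallel to $v_e$ for all $z$ and $e$. By strict convexity, each measure $\partial_{ee}h$ gives positive mass to every nonempty open set. Hence $\nabla^2\tilde h$ is positive definite.

Let $H=\nabla^2\tilde h(0)$. Every nonzero vector is then an eigenvector of $H^{-1}\nabla^2\tilde h(z)$, so $\nabla^2\tilde h(z)=\kappa(z)H$ for a scalar function $\kappa$. Symmetry of third derivatives gives $H_{ij}\,\partial_l\kappa=H_{lj}\,\partial_i\kappa$ for all $i,j,l$. Distinct rows of $H$ are linearly independent and $n\ge2$, so $\nabla\kappa=0$. Thus $\tilde h$ is a quadratic polynomial. So is $h$, which is a locally uniform limit of such convolutions.
\end{proof}

The next lemma turns a jump of the Monge map into the sequence \eqref{eq:lower}. It needs no information about the shape of the jump set.

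\begin{lemma}\label{lem:swap}
Let $U\subset X$ be an open ball on which the density of $\mu$ is at least $m_0>0$. Suppose that, up to a null set, $U$ is the disjoint union of two Borel sets $E,E'$ of positive measure, and that $|T^\star(x)-T^\star(x')|\ge\delta>0$ for all $x\in E$ and $x'\in E'$. Then there are maps $t_k$ satisfying \eqref{eq:lower}.
\end{lemma}

\begin{proof}
Choose density points $x_0\in E$ of $E$ and $x_0+v\in E'$ of $E'$. Let $Q$ be an open cube centered at $x_0$ with one edge parallel to $v$. Take its side $l$ so small that $Q$ and $Q+v$ lie in $U$ and
\[
|Q\cap E'|\le|Q|/8,\qquad |(Q+v)\cap E|\le|Q|/8 .
\]
Divide $Q$ into $k^n$ equal open subcubes. By Markov's inequality, at least half of these subcubes $Q'$ satisfy
\[
|Q'\cap E|>|Q'|/2>|(Q'+v)\cap E| .
\]
Hence at least half of the $k^{n-1}$ columns parallel to $v$ contain such a subcube. In each of these columns, slide one such subcube along $v$ until exactly half of it lies in $E$. The resulting cubes are disjoint and lie in $U$.

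In each resulting cube, choose a subset of $E$ and a subset of $E'$, both of $\mu$-measure $m_0(l/k)^n/2$. Nonatomic standard measure spaces of equal mass are isomorphic, so we can exchange these two subsets while preserving $\mu$. This defines a $\mu$-preserving map $S$, equal to the identity elsewhere. It satisfies $|S(x)-x|\le\sqrt n\,l/k$, and the mass it moves is
\[
a_k\in\bigl[m_0l^n/(2k),\ m_0l^n/k\bigr].
\]
Let $t_k=T^\star\circ S$. Then $t_{k\sharp}\mu=\nu$, and $|t_k-T^\star|\ge\delta$ on the moved set. Finally,
\[
\Delta(t_k)=\int\bigl[h(x-t_k(x))-h(S(x)-t_k(x))\bigr]d\mu\le L\sqrt n\,\frac lk\,a_k\le\frac C{k^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textbf{Step 1: Placing the domains.}
The problem is invariant under a common translation of $X$ and $Y$.

For (i), assume that $0$ is interior to $X$, and take the points given by Theorem~\ref{th:rigid}(i). Since $\bar z\notin[z_0,z_1]$, some closed ball $Y$ contains $-z_0$ and $-z_1$ but not $-\bar z$.

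For (ii), take the points given by Theorem~\ref{th:rigid}(ii) and any $R_0>\max\{|z_0|,|z_1|,|u|\}$. Assume that $B_{R_0}\subset X\cap Y$. If $h$ is homogeneous of degree $p>1$, then it is positive away from $0$ and hence superlinear. In that case \eqref{eq:loeper} is preserved when $z_i,\bar z,u$ are multiplied by $\varepsilon>0$ and $\xi_i,\bar\xi$ by $\varepsilon^{p-1}$. So $R_0$ can be arbitrarily small.

In both cases $0$ is interior to $X$, the points $y_i=-z_i$ lie in $Y$, and
\begin{equation}\label{eq:alt}
\text{either }-\bar z\notin Y,\quad\text{or \eqref{eq:loeper} holds for some }u\in X .
\end{equation}
In particular $\bar z\ne z_0,z_1$, so $\xi_0\ne\xi_1$ and $\bar\xi$ lies strictly between them. Define the $1$-Lipschitz affine function
\[
\ell(y)=\frac{\langle-y-\bar z,\ \xi_1-\xi_0\rangle}{|\xi_1-\xi_0|}.
\]
Strict monotonicity of $\partial h$ gives $\ell(y_0)<0<\ell(y_1)$.

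\medskip\noindent\textbf{Step 2: A target with two atoms.}
Let $f_i(x)=h(z_i+x)-h(z_i)$ and $X_i=\{x\in X:f_i(x)<f_{1-i}(x)\}$. The difference $f_1-f_0$ vanishes at $0$ and is strictly increasing in the direction $z_1-z_0$. Therefore $\mu(X_0\cup X_1)=1$, and each $X_i$ has positive measure in every neighborhood of $0$.

Set $T_0=y_i$ on $X_i$, and let $\nu_0=T_{0\sharp}\mu$. The map $T_0$ selects the index that minimizes $c(x,y_i)-h(z_i)$, so it is the Monge map to $\nu_0$. Write $T_\nu$ for the Monge map to a general $\nu\in\mathcal P(Y)$.

\medskip\noindent\textbf{Step 3: Nearby Monge maps avoid a slab.}
We claim that there is $\rho>0$ with $B_\rho\subset X$ such that
\begin{equation}\label{eq:slab}
d_{KR}(\nu,\nu_0)<\rho\quad\Longrightarrow\quad|\ell(T_\nu(x))|\ge\rho\quad\text{for a.e. }x\in B_\rho .
\end{equation}
Suppose not. Then there are targets $\nu^j\to\nu_0$, with potentials $\varphi^j,\psi^j$ as in \eqref{eq:slack}, and points $x^j\to0$ and $y^j\in Y$ such that
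\[
\ell(y^j)\to0,\qquad\varphi^j(x^j)+\psi^j(y^j)=c(x^j,y^j).
\]
Normalize $\varphi^j(0)=0$. Along a subsequence, $y^j\to y\in Y$, and the potentials converge uniformly to a pair with $\varphi+\psi\le c$. The optimal cost is continuous in the target, so this pair is optimal for $(\mu,\nu_0)$.

Hence $\varphi(x)+\psi(y_i)=c(x,y_i)$ almost everywhere on $X_i$, and by continuity everywhere on $X_i$. Letting $x\to0$ within $X_i$ gives $\psi(y_i)=h(z_i)$. Thus $\varphi=\min\{f_0,f_1\}$ on $X$.

Put $z=-y$. In the limit we have $\ell(y)=0$ and $\psi(y)=h(z)$. The constraint $\varphi+\psi\le c$ now gives
\begin{equation}\label{eq:contact}
h(z+x)-h(z)\ge\min_i f_i(x)\ge\min_i\langle\xi_i,x\rangle,\qquad x\in X .
\end{equation}
It follows that $\partial h(z)$ meets $[\xi_0,\xi_1]$. Otherwise, strict separation would give a direction $v$ with
\[
h'(z;v)=\max_{\xi\in\partial h(z)}\langle\xi,v\rangle<\min_i\langle\xi_i,v\rangle,
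\]
and \eqref{eq:contact} would fail at $x=\varepsilon v$ for small $\varepsilon>0$.

Let $\xi$ be a common point. The vector $\xi-\bar\xi$ is parallel to $\xi_1-\xi_0$, so $\ell(y)=0$ implies $\langle z-\bar z,\xi-\bar\xi\rangle=0$. By strict monotonicity, $z=\bar z$. But then $-\bar z\in Y$, and \eqref{eq:contact} excludes \eqref{eq:loeper} for every $u\in X$. This contradicts \eqref{eq:alt} and proves \eqref{eq:slab}.

\medskip\noindent\textbf{Step 4: Conclusion.}
Apply Theorem~\ref{th:upper}(i), whose proof is independent of this one, to the target $\nu_0$ and the map $t=T_\nu$. Together with \eqref{eq:gap}, it shows that $T_\nu\to T_0$ in measure as $\nu\to\nu_0$. Hence, for all $\nu$ in a small open $d_{KR}$-ball $\mathcal U$ about $\nu_0$, both sets
\[
E=\{|x|<\rho:\ \ell(T_\nu(x))\le-\rho\},\qquad E'=\{|x|<\rho:\ \ell(T_\nu(x))\ge\rho\}
\]
have positive measure. By \eqref{eq:slab}, they cover $B_\rho$ up to a null set. Lemma~\ref{lem:swap} applies with $\delta=2\rho$.

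Finally, restrict a Gaussian centered at $y_i$ to $Y$, and normalize it to have mass $\mu(X_i)$. The sum of these two measures has a smooth positive density on $Y$. It lies in $\mathcal U$ when the variance is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Write $\omega=\omega_R$. For a finite nonempty set $Z\subset Y$, a function $g\colon Z\to\R$ and $\tau>0$, define
\[
w_y=\frac{e^{g(y)/\tau}}{\sum_{y'\in Z}e^{g(y')/\tau}},\qquad
\Gamma_\tau(g)=\frac1\tau\sum_{y,y'\in Z}w_yw_{y'}\,\omega(|y-y'|).
\]
Adding a constant to $g$ does not change $\Gamma_\tau(g)$. All limits $\tau\to0$ are taken along a fixed sequence.

\medskip\noindent\textbf{Step 1: A bound valid for every potential.}
We claim that for every $\phi\colon Z\to\R$,
\begin{equation}\label{eq:budget}
\int_X\Gamma_\tau\bigl(\phi-D(x,\cdot)\bigr)\,d\mu(x)\le\Lambda .
\end{equation}
Here $w_y(x)$ is proportional to $\exp\bigl([\phi(y)+\psi^\star(y)-h(x-y)]/\tau\bigr)$. The field $V(x)=\sum_yw_y(x)\,y$ is Lipschitz and takes values in the convex hull of $Y$. For almost every $x$, all the gradients $\xi_y=\nabla h(x-y)$, $y\in Z$, exist, and
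\[
\nabla w_y=-\frac1\tau\,w_y\Bigl(\xi_y-\sum_{y'}w_{y'}\xi_{y'}\Bigr).
\]
Symmetrizing in $y$ and $y'$, we get
\[
\operatorname{div}V=\frac1{2\tau}\sum_{y,y'}w_yw_{y'}\,\bigl\langle\xi_y-\xi_{y'},\,(x-y)-(x-y')\bigr\rangle .
\]
Evaluating the tangent planes of $h$ at $z$ and $z'$ at the midpoint gives
\[
\langle\nabla h(z)-\nabla h(z'),z-z'\rangle\ge2\bigl[h(z)+h(z')-2h(\tfrac{z+z'}2)\bigr].
\]
Hence $\operatorname{div}V\ge\Gamma_\tau\ge0$. The left side of \eqref{eq:budget} is therefore at most
\[
M\int_X\operatorname{div}V\,dx=M\int_{\partial X}\langle V,\mathbf n\rangle\,d\mathcal H^{n-1}\le\Lambda .
\]

\medskip\noindent\textbf{Step 2: The contribution of a tie.}
Let $A,A'\subset Z$ be at distance at least $d>0$. Suppose that all maximizers of $g$ lie in $A\cup A'$, with $K\ge1$ of them in $A$ and $K'\ge1$ in $A'$. Then for every $\varepsilon>0$,
\begin{equation}\label{eq:tie}
\liminf_{\tau\to0}\int_{-\varepsilon}^{\varepsilon}\Gamma_\tau(g+u\one_A)\,du\ge2\omega(d).
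\end{equation}
Indeed, $\Gamma_\tau\ge2\tau^{-1}w(A)w(A')\omega(d)$, where $w(A)=\sum_{y\in A}w_y$. Substitute $u=\tau v$. For fixed $v$, the product $w(A)w(A')$ tends to $KK'e^v/(Ke^v+K')^2$. This function has integral $1$ over $\R$, so Fatou's lemma gives \eqref{eq:tie}.

\medskip\noindent\textbf{Step 3: Proof of (i).}
Fix $b>0$. For finite sets $A,A'\subset Y$ at distance at least $\delta/2$, let $E(A,A')$ be the set of $x$ such that $D(x,\cdot)<b$ at some point of $A$ and at some point of $A'$. For such $x$, some $u\in(-b,b)$ makes the maxima of $u\one_A-D(x,\cdot)$ over $A$ and over $A'$ equal. Apply \eqref{eq:budget} on the set $A\cup A'$ with $\phi=u\one_A$, and integrate over $u\in(-b,b)$. By \eqref{eq:tie} and Fatou's lemma,
\begin{equation}\label{eq:twosets}
\mu(E(A,A'))\le\frac{\Lambda b}{\omega(\delta/2)} .
\end{equation}

Now fix a finite set $Z\subset Y$. Partition $\R^n$ into a grid of cubes of diameter $\delta/4$, and mark each cube independently with probability $1/2$. Let $A$ consist of the points of $Z$ in marked cubes. Let $A'$ consist of the points of $Z$ at distance at least $\delta/2$ from $A$.

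Suppose that $y,y'\in Z$ and $|y-y'|>3\delta/4$. At most $C_n$ cubes meet the ball $y'+B_{\delta/2}$, and the cube of $y$ is not among them. Hence $y\in A$ and $y'\in A'$ with probability at least $2^{-C_n-1}$. Averaging \eqref{eq:twosets} gives
\[
\mu\bigl\{x:\ \exists\,y,y'\in Z,\ |y-y'|>\tfrac34\delta,\ D(x,y)<b,\ D(x,y')<b\bigr\}\le C_n'\frac{\Lambda b}{\omega(\delta/2)} .
\]
Let $Z$ increase to a dense subset of $Y$. The defining inequalities are strict and $D$ is continuous, so the same bound holds with $Y$ in place of $Z$. Take $y=t(x)$ and $y'=T^\star(x)$, and apply Markov's inequality to $D(x,t(x))$. This yields
\[
\mu\{|t-T^\star|\ge\delta\}\le\frac{G(t)}b+C_n'\frac{\Lambda b}{\omega(\delta/2)} .
\]
Minimizing over $b$ proves (i).

\medskip\noindent\textbf{Step 4: A perturbation at all scales.}
We turn to (ii). In Steps 4--7, the constants $C$ depend only on $n$ and $r$. Put
\[
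\alpha=r/2\ge1,\qquad N=4n+1,\qquad\gamma=\alpha/(2N).
\]
Fix $\lambda>0$ and a finite set $Z\subset Y$ with at least two points. (If $Y$ is a single point, there is nothing to prove.) Let $I$ be the finite set of integers $k$ such that $|y-y'|/8<2^k\le|y-y'|/4$ for some $y,y'\in Z$.

For each $k\in I$, take a grid of half-open cubes of diameter $2^k$, shifted by a uniform random vector. Attach to each cube $Q$ of this grid a random variable $U_{k,Q}$ with density $2n(1+u)^{-2n-1}$ on $[0,\infty)$. All shifts and variables are independent. Let $Q_k(y)$ be the cube of grid $k$ that contains $y$, and define
\[
\zeta(y)=\sum_{k\in I}2^{\alpha k}\,U_{k,Q_k(y)},\qquad
W(x)=\liminf_{\tau\to0}\E\,\Gamma_\tau\bigl(\lambda\zeta-D(x,\cdot)\bigr).
\]
The law of $\zeta$ does not depend on $x$. So \eqref{eq:budget} and Fatou's lemma give
\begin{equation}\label{eq:W}
\int_XW\,d\mu\le\Lambda .
\end{equation}

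Fix $x$, and let $y_*$ minimize $D(x,\cdot)$ on $Z$. For $y\in Z$, set
\[
D_*(y)=D(x,y)-D(x,y_*),\qquad d(y)=|y-y_*|,\qquad
\eta(y)=1+\frac{D_*(y)}{\lambda\,d(y)^\alpha}\quad(y\ne y_*).
\]
In Steps 5 and 6 we prove the pointwise bound
\begin{equation}\label{eq:pointwise}
\max_{y\in Z\setminus\{y_*\}}d(y)^\alpha\,\eta(y)^{-N}\le\frac{C\lambda}\sigma\,W(x).
\end{equation}
Let $y_0$ attain this maximum, and write $d_0=d(y_0)$ and $\eta_0=\eta(y_0)$. Choose $j\in I$ with $d_0/8<2^j\le d_0/4$. The sets
\[
A=Z\cap Q_j(y_*),\qquad A'=Z\cap Q_j(y_0)
\]
are at distance at least $d_0/2$. Let $\zeta'$ be obtained from $\zeta$ by replacing the variables of these two cubes with zero.

\medskip\noindent\textbf{Step 5: Oscillation of $\zeta'$.}
For $d>0$, let $O(d)=\sup_{|y-y_*|\le d}|\zeta'(y)-\zeta'(y_*)|$. Put $O_k=0$ if the ball $y_*+B_d$ lies in one cube of grid $k$. Otherwise, let $O_k$ be the largest $U_{k,Q}$ over the cubes that meet this ball. Then $O(d)\le\sum_{k\in I}2^{\alpha k}O_k$. The maximum of $K$ of our variables has mean at most
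\[
\int_0^\infty\min\{1,Ku^{-2n}\}\,du\le2K^{1/(2n)} .
\]

If $2^k\le d$, the ball meets at most $C(d/2^k)^n$ cubes. Since $r\ge2$, Jensen's inequality gives $\E\,O_k^{1/r}\le C(d/2^k)^{1/4}$. If $2^k>d$, the ball meets at most $C$ cubes, and it meets more than one with probability at most $Cd/2^k$. In this case $\E\,O_k^{1/r}\le Cd/2^k$. By subadditivity of $u\mapsto u^{1/r}$,
\[
\E\,O(d)^{1/r}\le C\sum_{2^k\le d}2^{k/2}\Bigl(\frac d{2^k}\Bigr)^{1/4}+C\sum_{2^k>d}2^{k/2}\,\frac d{2^k}\le C\,d^{1/2}.
\]
For $B>0$ and integers $i\ge0$, Markov's inequality now gives
\[
\mathbb P\bigl\{O(2^id_0)>B\,2^{i(\alpha+\gamma)}d_0^\alpha\bigr\}\le C\,B^{-1/r}\,2^{-i\gamma/r}.
\]
For a large $B=B(n,r)$, these probabilities sum to at most $1/2$. Thus, with probability at least $1/2$,
\begin{equation}\label{eq:good}
|\zeta'(y)-\zeta'(y_*)|\le C\,d_0^\alpha\,\max\{1,\,d(y)/d_0\}^{\alpha+\gamma}\qquad\text{for all }y\in Z .
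\end{equation}

\medskip\noindent\textbf{Step 6: Creating a tie between $A$ and $A'$.}
Assume \eqref{eq:good}, and let $g=\lambda\zeta'-D_*$. For $y\in Z\setminus\{y_*\}$, put $v=d(y)/d_0$. The choice of $y_0$ and the bound $\eta_0\ge1$ imply $\eta(y)\ge v^{2\gamma}$. Equivalently, $D_*(y)\ge\lambda d_0^\alpha(v^{\alpha+2\gamma}-v^\alpha)$. Therefore
\[
g(y)-g(y_*)\le\lambda d_0^\alpha\bigl[C\max\{1,v\}^{\alpha+\gamma}+v^\alpha-v^{\alpha+2\gamma}\bigr]\le C\lambda d_0^\alpha .
\]
Also $g(y_*)-g(y_0)\le(C+\eta_0)\lambda d_0^\alpha$. So both $\max_Ag$ and $\max_{A'}g$ are at least $\max_Zg-b$, where
\[
b=C\lambda d_0^\alpha\,\eta_0 .
\]

For $u'\in(b,2b)$, the number $u=u'+\max_{A'}g-\max_Ag$ lies in $(0,3b)$. With this $u$, the function $g+u\one_A+u'\one_{A'}$ attains its maximum on both $A$ and $A'$, and nowhere else. By \eqref{eq:tie} and Fatou's lemma,
\begin{equation}\label{eq:plant}
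\liminf_{\tau\to0}\int_0^{3b}\!\!\int_0^{3b}\Gamma_\tau(g+u\one_A+u'\one_{A'})\,du\,du'\ge2b\,\omega(d_0/2)\ge2b\,\sigma(d_0/2)^{2\alpha}.
\end{equation}

Condition on the shifts and on all variables except the two that were removed. This determines $A$, $A'$, $g$ and whether \eqref{eq:good} holds. On $Z$ we have $\lambda\zeta-D_*=g+u\one_A+u'\one_{A'}$, where $u$ and $u'$ are the two removed variables multiplied by $\lambda2^{\alpha j}$. They are conditionally independent. Since $2^j$ is comparable to $d_0$, each has density at least $\eta_0^{-2n-1}/(C\lambda d_0^\alpha)$ on $[0,3b]$. Using \eqref{eq:plant} and Fatou's lemma once more,
\[
W(x)\ge\frac12\Bigl(\frac{\eta_0^{-2n-1}}{C\lambda d_0^\alpha}\Bigr)^{2}\,2b\,\sigma(d_0/2)^{2\alpha}
\ge\frac\sigma{C\lambda}\,d_0^\alpha\,\eta_0^{-4n-1}.
\]
This is \eqref{eq:pointwise}.

\medskip\noindent\textbf{Step 7: Proof of (ii).}
Let $y\in Z\setminus\{y_*\}$. If $\eta(y)\le2$, then $d(y)^\alpha\le C\lambda W(x)/\sigma$ by \eqref{eq:pointwise}. Otherwise $d(y)^\alpha\le D_*(y)/\lambda\le D(x,y)/\lambda$. By the triangle inequality,
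\[
|y-y'|^\alpha\le C\Bigl(\frac\lambda\sigma\,W(x)+\frac{D(x,y)+D(x,y')}\lambda\Bigr),\qquad y,y'\in Z .
\]
Take for $y$ and $y'$ the points of $Z$ nearest to $t(x)$ and $T^\star(x)$, breaking ties by a fixed order. Integrate in $x$ and use \eqref{eq:W}. Then let $Z$ run through finer and finer nets of $Y$. Since $D$ is uniformly continuous, we obtain
\[
\int_X|t-T^\star|^{r/2}\,d\mu\le C\Bigl(\frac{\lambda\Lambda}\sigma+\frac{G(t)}\lambda\Bigr).
\]
Minimizing over $\lambda$ and squaring proves (ii).

\medskip\noindent\textbf{Step 8: Proof of (iii).}
Let the points $\bar z\pm2\delta e\in B_R$, with $|e|=1$, attain $\bar\omega:=\omega(4\delta)$. Subtract from $\tau\mapsto h(\bar z+\tau e)$ a supporting line at $0$, and call the result $f$. Then $f\ge0$ and $f(2\delta)+f(-2\delta)=\bar\omega$. By convexity, $f\le\bar\omega$ on $[-2\delta,2\delta]$, and $f$ is $(\bar\omega/\delta)$-Lipschitz on $[-\delta,\delta]$.

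Let $Y=\{y_-,y_+\}$ with $y_\pm=-\bar z\pm\delta e/2$. Let $\mu$ be uniform on a box $X$ centered at $0$, with side $\delta$ along $e$ and all other sides $\varepsilon$. Then $\Lambda=1$. For small $\varepsilon$ we have $X-Y\subset B_R$, because $\bar z+[-\delta,\delta]e$ lies in the interior of $B_R$. Define
\[
\chi(x)=c(x,y_-)-c(x,y_+)-c(0,y_-)+c(0,y_+).
\]
Set $T^\star=y_+$ where $\chi>0$, and $T^\star=y_-$ elsewhere. This map minimizes $c(x,y)-c(0,y)$ over $y\in Y$, so it is the Monge map to $\nu:=T^\star_\sharp\mu$.

For $|\tau|\le\delta/2$,
\[
\chi(\tau e)=f(\tau+\delta/2)-f(\delta/2)-f(\tau-\delta/2)+f(-\delta/2).
\]
This has the sign of $\tau$, and its absolute value is at most $2|\tau|\bar\omega/\delta$. Consider the two slabs $\{x\in X: a\delta/2\le\pm\langle x,e\rangle\le a\delta\}$, each of mass $a/2$. For small $\varepsilon$, continuity gives $0<\pm\chi\le3a\bar\omega$ on them. Let $t$ be obtained from $T^\star$ by exchanging the targets of the two slabs. Then $t_\sharp\mu=\nu$, and $|t-T^\star|=\delta$ exactly on the slabs. Finally, $G(t)$ is the integral of $|\chi|$ over the slabs, which is at most $3a^2\bar\omega$.
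\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Suppose that $h(z)=\frac12|Hz|^2+\langle b,z\rangle+b_0$ with $H$ invertible. The affine part changes $\int c(x,t(x))\,d\mu-KP$ by at most a constant times $d_{KR}(t_\sharp\mu,\nu)$. The substitution $(x,y)\mapsto(Hx,Hy)$ preserves regularity of the data and changes distances by bounded factors. So \eqref{eq:sm} follows from the case $h(z)=|z|^2/2$, which is \citet[Theorem~4]{sm} with $\psi=0$.

If $h$ is not quadratic, apply Theorem~\ref{th:lower}(i) with $\mu$ uniform on a ball and with $\nu$ smooth and positive. These data are regular. By \eqref{eq:lower}, $\|t_k-T^\star\|_{L^s(\mu)}^m\gtrsim k^{-m/s}$ while $\Delta(t_k)\lesssim k^{-2}$. The estimate therefore fails when $m<2s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
\textbf{Step 1: (b) implies (a).}
Use Theorem~\ref{th:upper}(ii) with $r=m$, inequality \eqref{eq:gap}, and $\|\cdot\|_{L^s(\mu)}\le\|\cdot\|_{L^{m/2}(\mu)}$.

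\medskip\noindent\textbf{Step 2: (a) implies $m\ge2s$.}
Let $\mu$ be uniform on $X=B_1$, and let $\nu$ consist of two atoms. Lemma~\ref{lem:swap} applies to their preimages under $T^\star$, and \eqref{eq:lower} forces $m\ge2s$.

\medskip\noindent\textbf{Step 3: (a) implies power type $m$.}
Keep the same $\mu$, and let $\nu$ be uniform on $B_1-\bar z$. By Jensen's inequality, $T^\star(x)=x-\bar z$.

Let $0<|v|\le1/2$, and cut $\R^n$ into consecutive slabs of width $|v|$ orthogonal to $v$. Either the even or the odd slabs contain at least half of $B_{1/2}$. Call that part $A$. Then $A+v\subset B_1$ is disjoint from $A$. Let $S$ exchange $x\in A$ with $x+v$ and fix all other points, and put $t=T^\star\circ S$. Then $t_\sharp\mu=\nu$, and $|t-T^\star|=|v|$ on a set of mass at least $2^{-n}$. Hence
\begin{equation}\label{eq:translate}
\|t-T^\star\|_{L^s(\mu)}\ge2^{-n}|v|,\qquad
\Delta(t)=\mu(A)\bigl[h(\bar z+v)+h(\bar z-v)-2h(\bar z)\bigr].
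\end{equation}
Given any $R>0$, apply (a) with $Y=B_{R+1}$, and let $\bar z\pm v$ attain $\omega_R(\delta)$. For $\delta\le\min\{1,2R\}$, this gives $\omega_R(\delta)\ge\delta^m/C$, with $C$ independent of $\delta$. The remaining values $\delta\le2R$ follow by monotonicity.
\end{proof}

\section{The $(q,p)$-WGAN Costs}\label{app:qp}

Let $n\ge2$, $1<p,q<\infty$, $h(z)=\frac1p\|z\|_q^p$ and $r=\max\{2,p,q\}$. Away from the coordinate hyperplanes,
\[
\langle\nabla^2h(z)v,v\rangle=(q-1)\|z\|_q^{p-q}\sum_i|z_i|^{q-2}v_i^2
+(p-q)\|z\|_q^{p-2q}\Bigl(\sum_i|z_i|^{q-2}z_iv_i\Bigr)^2 .
\]
By the Cauchy--Schwarz inequality, the last square is at most $\|z\|_q^q\sum_i|z_i|^{q-2}v_i^2$. On any fixed ball we therefore have, for some $\sigma>0$,
\[
\langle\nabla^2h(z)v,v\rangle\ge(\min\{p,q\}-1)\,\|z\|_q^{p-q}\sum_i|z_i|^{q-2}v_i^2\ge\sigma\sum_i|z_i|^{r-2}v_i^2 .
\]
The second inequality uses the boundedness of $z$ and, when $p\ge q$, the bound $\|z\|_q\ge|z_i|$.

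Thus the $C^1$ function $h(z)-\frac\sigma{r(r-1)}\sum_i|z_i|^r$ is convex along every segment of the ball that is not contained in a coordinate hyperplane. By continuity, it is convex on the ball. Clarkson's inequality
\[
|a|^r+|b|^r-2\bigl|\tfrac{a+b}2\bigr|^r\ge2\bigl|\tfrac{a-b}2\bigr|^r
\]
now shows that $h$ has power type $r$ on bounded sets. By Corollary~\ref{cor:iff}, the $L^2$ estimate holds with $m=\max\{4,p,q\}$.

For the converse, the data in \eqref{eq:translate} are regular when $Y=B_1-\bar z$. Take $v=\delta e_2$ and let $\delta\to0$. The choice $\bar z=0$ gives $\Delta(t)=O(\delta^p)$, and the choice $\bar z=e_1$ gives $\Delta(t)=O(\delta^q)$. Hence $m\ge\max\{p,q\}$ is necessary. For $p=q=2$, this also shows that the exponent $2$ in the first row of Table~\ref{tab:exp} is optimal. For $(p,q)\ne(2,2)$, the cost is not a quadratic polynomial, and Corollary~\ref{cor:char} gives $m\ge4$.

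\end{document}
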